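# Minimax Estimation of Counterfactual Distributions on Every Network under Additive Interference and Bernoulli Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk metrics for a treatment require the outcome distribution that would arise if every unit were treated. Under network interference with additive conditional distribution functions, the RUMI estimator of Shankar, Sinha and Fiterau is unbiased for this distribution and, on sufficiently sparse networks, pointwise consistent. We determine the best possible accuracy on each individual network. We assume a known network, additive conditional distribution functions, conditionally independent outcomes, and independent treatments with probabilities bounded away from 0 and 1. The minimax error over all estimators then equals the value κ of a semidefinite program, up to factors that depend on neither the network nor its size. This holds both at one threshold and uniformly over all thresholds. Hence consistent estimation over the model is possible exactly when κ → 0. A reweighted RUMI attains the rate and has a finite-sample confidence band. On explicit networks of degree d its error is of order √(d/n), whereas RUMI and its self-normalized version can have error of order d/√n.

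**Keywords:** Interference, Counterfactual Distribution, Minimax Risk, Confidence Band

**Data and Code Availability** No data or code were used.

**Institutional Review Board (IRB)** The work is theoretical and involves no human subjects.

## 1. Introduction

A randomized trial treats part of a population, but the decision it informs is often whether to treat everyone. When patients share wards or transmit infections, outcomes under a full rollout can differ from those in either arm of the trial. A decision maker concerned with the worst-off patients needs the whole rollout distribution.

Shankar, Sinha and Fiterau (henceforth SSF) study this problem when each unit's distribution function is additive in its neighbours' treatments. Their main theorem states that their estimator RUMI is unbiased and pointwise consistent. Their variance bound has order d³/n, for n units and maximum degree d. Three questions remain.

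(A) *Uniformity.* Quantiles and conditional value at risk (CVaR) involve many thresholds. What does it cost to control all thresholds at once?

(B) *Feasibility.* On which networks is consistent estimation possible by any method?

(C) *Optimality.* On the network at hand, how accurate can an estimator be, and which estimator achieves this?

**Contributions.** We answer these questions for the additive model on a known network, with conditionally independent outcomes and independent assignment with overlap.

- One computable number κ gives the minimax rate on every network, both pointwise and in Kolmogorov distance (Theorem 1). The lower bound covers biased and nonlinear estimators, and no logarithm of n or d is lost. A constrained version of κ gives the rate among unbiased estimators.
- Consistency over the model is possible if and only if κ → 0 (Corollary 1). Our estimator is uniformly consistent on some networks where both estimators of SSF are inconsistent (Proposition 1).
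- For polynomial weights and interactions of any fixed order, the uniform error is within a constant of the worst-case pointwise error (Theorem 2).
- We prove an inequality of Dvoretzky–Kiefer–Wolfowitz type (Theorem 3). For bounded outcomes we also obtain the minimax rate for CVaR and, under a density lower bound, for quantiles (Corollary 2).

## 2. Preliminaries

### 2.1. Notation

There are $n$ units with real outcomes $Y_i$ and independent treatments $Z_j\sim\text{Bernoulli}(p_j)$, where $0<p_j<1$. Covariates are held fixed. The network is a known, possibly asymmetric matrix $A\in\{0,1\}^{n\times n}$. Each neighbourhood $\mathcal N_i=\{j:A_{ij}=1\}$ is nonempty, and typically contains $i$. Put
$$q_j=1-p_j,\qquad \lambda_j=\sqrt{q_j/p_j},\qquad \eta=\min_j\min(p_j,q_j),\qquad \omega=\max\{1,\max_j p_j/q_j\}.$$
Thus $\omega\le1/\eta$, and $\omega=1$ when all $p_j\le 1/2$.

Let $F_i(t\mid z)=\Pr(Y_i\le t\mid Z=z)$. The target is
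$$F^1(t)=\frac1n\sum_iF_i(t\mid\mathbf 1).$$
Under ignorability and consistency of potential outcomes, this is the outcome distribution when all units are treated. An estimator is any measurable, possibly randomized function of $(Z,Y)$. We write $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, and $\|\cdot\|_\infty$ for the supremum over $t$.

### 2.2. Related Work

Additive distribution functions were used for slate recommendation by Chaudhari et al. (2024) and for networks by SSF. Jin et al. (2026) and Wang et al. (2026) develop asymptotic inference for quantile effects between exposure levels under interference.

For mean effects, Cortez-Rodriguez et al. (2023) give a variance bound of order $d^3/n$ in the additive model, and a lower bound that does not involve the degree. Li and Wager (2022) gain accuracy in graphon models by balancing principal components of the network. Lu et al. (2024) use eigenvector adjustment in a heterogeneous additive model to obtain consistency, under further conditions, beyond degree $\sqrt n$. Our weights share this balancing idea. We optimize the balance for an arbitrary network and prove that no estimator has a better rate.

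Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax bounds under arbitrary neighbourhood interference and under exposure mappings. Their upper and lower bounds match in particular settings, and their models do not impose additivity. Delarue and Lobel (2026) optimize over estimators whose weights depend only on a unit's own treatment.

Several tools come from elsewhere. The semidefinite relaxation of worst-case error for bounded data is that of Chen et al. (2020). Certifying a linear estimator by duality follows Donoho (1994) and Juditsky and Nemirovski (2018). Representing a power series by tensor powers is the device of Krivine (1979). The mixture in Lemma 1 has the form of the mixture transition model of Raftery (1985). We also use decoupling by a random subset (Vershynin, 2018) and a dyadic argument of Rademacher–Menshov type.

## 3. Balanced RUMI

For a matrix $W\in\mathbb R^{n\times n}$ define
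$$\hat F_W(t)=\frac1n\sum_{i}\mathbb I\{Y_i\le t\}\Big[1+\sum_{j}W_{ij}\Big(\frac{Z_j}{p_j}-1\Big)\Big].\tag{1}$$
RUMI is $\hat F_A$. Unbiasedness needs only $W_{ij}=1$ on the edges, so the other entries are free to reduce the variance.

### 3.1. Assumptions

**Assumption 1 (Additive distributions).** *There are unknown functions $\psi_{ij}$ such that, for all $i$, $t$ and $z$,*
$$F_i(t\mid z)=\sum_{j\in\mathcal N_i}\psi_{ij}(z_j,t).$$

**Assumption 2 (Conditional independence).** *Given $Z$, the outcomes $Y_1,\dots,Y_n$ are independent.*

Let $\mathcal M$ be the set of models satisfying both assumptions. Assumption 1 is that of SSF, with unit-specific functions as in their proofs. SSF do not list Assumption 2, but some such restriction is necessary. If all outcomes equal a single toss of a coin of unknown bias, no estimator is consistent. We need no smoothness or moment conditions.

### 3.2. Method

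We measure the bias and the spread of (1) by
$$B(W)=\frac1n\sum_i\max_{j\in\mathcal N_i}|W_{ij}-1|,\qquad S(W)=\frac1n\max_{\substack{u_1,\dots,u_n\in\mathbb R^n\\ \|u_i\|\le1}}\Big(\sum_j\lambda_j^2\Big\|\sum_iW_{ij}u_i\Big\|^2\Big)^{1/2}.$$
Define
$$\kappa=\min_W\{B(W)+S(W)\},\qquad\kappa_0=\min\{S(W):B(W)=0\}.\tag{2}$$
Since $S$ is a norm, minimizers $W^*$ and $W^0$ exist. Clearly $\kappa\le\kappa_0$.

Both problems are semidefinite programs in the network and the design alone. Indeed, with $\Lambda=\operatorname{diag}(\lambda_j)$, semidefinite duality shows that $n^2S(W)^2$ is the least trace of a diagonal matrix $D\succeq W\Lambda^2W^\top$. Hence
$$nS(W)=\min\Big\{\frac{\operatorname{tr}D+s}{2}:\ D\text{ diagonal},\ \begin{pmatrix}D&W\Lambda\\ \Lambda W^\top&sI\end{pmatrix}\succeq0\Big\}.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for every network and all $p_1,\dots,p_n\in(0,1)$.*

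*(a) For every model in $\mathcal M$,*
$$\sup_t\|\hat F_{W^*}(t)-F^1(t)\|_{L^2}\le6\sqrt\omega\,\kappa,\qquad\big(\mathbb E\|\hat F_{W^*}-F^1\|_\infty^2\big)^{1/2}\le C_0\sqrt\omega\,\log(1/\eta)\,\kappa.$$

*(b) For every estimator $T$ there is a model in $\mathcal M$, with outcomes in $\{0,1\}$ and all $F_i(0\mid z)\in[1/8,7/8]$, under which*
$$\Pr\Big(|T-F^1(0)|\ge\frac{\kappa}{2^{14}\omega^2}\Big)\ge\frac1{10\,\omega^2}.$$

*(c) The estimator $\hat F_{W^0}$ is unbiased on $\mathcal M$ and satisfies (a) with $\kappa_0$ in place of $\kappa$. Every estimator of $F^1(0)$ that is unbiased on $\mathcal M$ has standard deviation at least $0.3\,\kappa_0$ under some model in $\mathcal M$.*

In particular, with constants depending only on $\eta$,
$$\inf_{\hat F}\sup_{\mathcal M}\mathbb E\|\hat F-F^1\|_\infty^2\ \asymp\ \inf_T\sup_{\mathcal M}\mathbb E\big(T-F^1(0)\big)^2\ \asymp\ \kappa^2.$$
When all $p_j\le1/2$, the constants in the second equivalence are absolute.

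The main difficulty is (b). The dual of (2) supplies additive spillovers $s_i(z)$ that a correlated Gaussian baseline $(G_i)$ could conceal. But probabilities must lie in $[0,1]$. Rescaling the baseline to fit can lose a factor $\sqrt{\log n}$, and truncating the sum destroys additivity. We use instead the identity
$$\sin G\pm s\cos G=\sqrt{1+s^2}\,\sin(G\pm\arctan s).\tag{3}$$
The left side is bounded in $G$ and affine in $s$, so it defines valid models. The right side shows that the two signs differ only by a translation of $G$. We prove that this translation is hard to detect.

Parts (a) and (b) immediately give an exact condition for consistency.

**Corollary 1.** *For a sequence of networks and designs with $\eta$ bounded below, the following are equivalent.*

1. *Some estimators satisfy $\sup_{\mathcal M}\Pr(|T-F^1(0)|>\epsilon)\to0$ for every $\epsilon>0$.*
2. *$\kappa\to0$.*
3. *$\sup_{\mathcal M}\mathbb E\|\hat F_{W^*}-F^1\|_\infty^2\to0$.*

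### 3.3. Interaction Effects

The passage from one threshold to all thresholds extends beyond additivity. Let $\mathcal M_\beta$ consist of the models that satisfy Assumption 2 and in which each $F_i(t\mid z)$ is a polynomial of degree at most $\beta$ in $(z_j)_{j\in\mathcal N_i}$. This is the motif model of SSF, and $\mathcal M_1=\mathcal M$.

**Theorem 2.** *Let $\hat F(t)=\frac1n\sum_iw_i(Z)\mathbb I\{Y_i\le t\}$, where the $w_i$ are polynomials in $Z$ of degree at most $\beta$. Let $R$ be the supremum of $\|\hat F(0)-F^1(0)\|_{L^2}$ over the models in $\mathcal M_\beta$ with outcomes in $\{0,1\}$. Then for every model in $\mathcal M_\beta$,*
$$\big(\mathbb E\|\hat F-F^1\|_\infty^2\big)^{1/2}\le\big(24+4\beta\log_2(9/\eta)\big)R.$$

This applies to the unnormalized motif estimator of SSF. Any worst-case variance bound for that estimator therefore yields a bound in Kolmogorov distance.

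### 3.4. Inference and Risk Metrics

**Theorem 3.** *Let $L=\sqrt{(1-\eta)/\eta}$. For every $W$, every model in $\mathcal M$ and every $t$,*
$$|\mathbb E\hat F_W(t)-F^1(t)|\le B(W),\qquad\|\hat F_W(t)-F^1(t)\|_{L^2}\le B(W)+5S(W)+\frac1{2\sqrt n}.$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat F_W-F^1\|_\infty\le B(W)+\Big(5L\,S(W)+\frac2{\sqrt n}\Big)\Big(1+\sqrt{\pi\log(2/\delta)}\Big).\tag{4}$$

The radius in (4) is known before the trial, so it defines a confidence band. Suppose all $p_j\le1/2$ and $W=W^*$. By Lemma 2 the radius is at most $7L\kappa(1+\sqrt{\pi\log(2/\delta)})$. By Theorem 1(b), every fixed-width band with coverage above 90% on $\mathcal M$ has radius at least $2^{-14}\kappa$.

**Corollary 2.** *Fix $\alpha\in(0,1)$ and restrict $\mathcal M$ to outcomes in $[0,1]$. The minimax root mean squared error for the lower-tail $\mathrm{CVaR}_\alpha$ of $F^1$ is of order $\kappa$. The same holds for the $\alpha$-quantile, over the models in which $F^1$ has a density of at least $1/4$ on $[0,1]$. The constants depend only on $\eta$ and $\alpha$.*

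## 4. Examples

Take $p_j=p\le1/2$ and $\lambda=\sqrt{(1-p)/p}$. Call $A$ *$d$-regular* if each row and each column contains $d$ ones.

Let $P$ be the matrix of the permutation $(12)(34)$, and put $H=(\mathbf 1\mathbf 1^\top-2P)^{\otimes k}$. This is a symmetric sign matrix of order $r=4^k$, with unit diagonal, row sums $\sqrt r$ and $H^2=rI$. A *Hadamard network* is block diagonal with an even number of blocks $(H+\mathbf 1\mathbf 1^\top)/2$. It is $d$-regular with $d=(r+\sqrt r)/2$.

**Proposition 1.**

*(a) Every $d$-regular network satisfies $\min\{1,\lambda\sqrt{d/n}\}\le\kappa\le\min\{1,\lambda d/\sqrt n\}$.*

*(b) The upper bound is attained by disjoint cliques of size $d$, with self-loops.*

*(c) Hadamard networks satisfy $\kappa\le\kappa_0\le\lambda\sqrt{2d/n}$. On these networks, for fixed $p$ and $n\to\infty$, there are deterministic outcomes for which the errors of RUMI and of self-normalized RUMI at $t=0$, multiplied by $\sqrt n/d$, have nondegenerate normal limits.*

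So degree alone does not determine the rate. When $\sqrt n\le d=o(n)$, no estimator is consistent over $\mathcal M$ on cliques. On Hadamard networks with such degrees, $\hat F_{W^0}$ is unbiased and uniformly consistent, while both estimators of SSF are inconsistent.

## 5. Conclusion

Under Assumptions 1 and 2 and independent assignment with overlap, a semidefinite program determines how accurately the counterfactual distribution can be estimated on each network. Its primal solution gives the estimator, and its dual solution gives a matching family of hard models. The whole distribution has the same rate as a single probability.

**Limitations** The network must be known and the model must hold. The numerical constants are conservative. We do not show that the factor $\log(1/\eta)$, the powers of $\omega$, or the dependence of (4) on $\eta$ and $\delta$ are optimal. For $\beta\ge2$ we prove uniformity but do not identify the minimax rate.

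## References

S. Chaudhari, D. Arbour, G. Theocharous and N. Vlassis. Distributional off-policy evaluation for slate recommendations. *AAAI*, 2024. arXiv:2308.14165.

J. Y. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020. arXiv:1911.03605.

M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11, 2023.

A. Delarue and I. Lobel. Minimax-optimal static estimators under interference. arXiv:2611.02048, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

Z. Jin, G. Xu, Z. Yang and Z. Zhang. Uniform inference on quantile effects under network interference. arXiv:2608.22286, 2026.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46, 2018.

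V. Kandiros, C. Harshaw and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

S. Li and S. Wager. Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics*, 50, 2022.

X. Lu, H. Li and H. Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. E. Raftery. A model for high-order Markov chains. *Journal of the Royal Statistical Society B*, 47, 1985.

S. Shankar, R. Sinha and M. Fiterau. Estimating counterfactual distributions under interference.

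R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wang, L. Wang and X.-H. Zhou. Design-based estimation and inference on quantile exposure effect under general interference. arXiv:2609.15454, 2026.

## Appendix A. Useful Lemmas

Put $x_j=(Z_j-p_j)/\sqrt{p_jq_j}$. These variables are independent, with mean 0, variance 1 and $|x_j|\le L$. Moreover,
$$Z_j/p_j-1=\lambda_jx_j,\qquad(Z_j-p_j)/q_j=x_j/\lambda_j.$$

Besides symmetrization and Doob's $L^2$ inequality, we use three standard results.

- *Sudakov–Fernique.* If centred Gaussian vectors satisfy $\mathbb E(X_k-X_l)^2\le\mathbb E(X'_k-X'_l)^2$ for all $k,l$, then $\mathbb E\max_k X_k\le\mathbb E\max_k X'_k$.
- *Gaussian concentration.* If $g$ is a standard Gaussian vector and $f$ is 1-Lipschitz, then $\mathbb Ee^{uf(g)}\le e^{u\mathbb Ef(g)+u^2/2}$.
- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). A polynomial $f$ of degree at most $k$ satisfies $\mathbb Ef(Z)^4\le(9/\eta)^k(\mathbb Ef(Z)^2)^2$.

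The first lemma says that, in distribution, each unit responds to one randomly chosen neighbour.

**Lemma 1.** *For each model in $\mathcal M$ there are triples $(J_i,y_i(0),y_i(1))$ with $J_i\in\mathcal N_i$, independent of one another and of $Z$, such that $(Z,Y)$ has the law of $(Z,(y_i(Z_{J_i}))_i)$. In particular, $y_i(1)$ has distribution function $F_i(\cdot\mid\mathbf 1)$.*

**Proof** Fix $i$. Let $f_z$ be the density of $Y_i$ given $Z=z$, with respect to the sum of these finitely many laws. By Assumption 1, $f_z=f_{\mathbf 0}+\sum_{j\in\mathcal N_i}z_jg_j$ almost everywhere, where $g_j=f_{e_j}-f_{\mathbf 0}$.

Let $a_j=\int g_j^+=\int g_j^-$. The function $f_*=f_{\mathbf 0}-\sum_jg_j^-=\min_zf_z$ is nonnegative and has integral $1-\sum_ja_j$. Also
$$f_z=f_*+\sum_{j\in\mathcal N_i}\big(z_jg_j^++(1-z_j)g_j^-\big).$$
With probability $a_j$, set $J_i=j$ and draw $y_i(1)$ from $g_j^+/a_j$ and $y_i(0)$ from $g_j^-/a_j$. With the remaining probability, take any $J_i\in\mathcal N_i$ and draw $y_i(0)=y_i(1)$ from the normalized $f_*$. Do this independently for each $i$. Assumption 2 gives equality of the joint laws. ∎

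Define two sets of $n\times n$ matrices:
$$\mathcal C_1=\Big\{C:\ c_{ij}=0\text{ for }j\notin\mathcal N_i,\ \ \sum_j|c_{ij}|\le1\text{ for all }i\Big\},$$
$$\mathcal C_2=\Big\{C:\ c_{ij}=\lambda_j\langle u_i,v_j\rangle\text{ for some }u_i,v_j\in\mathbb R^n\text{ with }\|u_i\|\le1,\ \sum_j\|v_j\|^2\le1\Big\}.$$

**Lemma 2.** *For every $W$, every choice of $J_i\in\mathcal N_i$ and every $a\in[-1,1]^n$,*
$$\sum_j\lambda_j^2\Big(\sum_ia_iW_{ij}\Big)^2\le n^2S(W)^2,\qquad\sum_j\lambda_j^2\Big(\sum_{i:J_i=j}a_iW_{ij}\Big)^2\le n^2S(W)^2.\tag{5}$$
*Moreover $n^{-1/2}\le\sqrt\omega\,\kappa$, and $\sum_j(\sum_i|c_{ij}|)^2\le\omega n^2\kappa^2$ for every $C\in\mathcal C_1$.*

**Proof** For (5), take $u_i=a_ie_1$ and $u_i=a_ie_{J_i}$, respectively, in the definition of $S$. Next write
$$n_j:=|\{i:J_i=j\}|=\sum_{i:J_i=j}W^*_{ij}+\sum_{i:J_i=j}(1-W^*_{ij}).$$
Since $\lambda_j\ge\omega^{-1/2}$, the triangle inequality and (5) give
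$$\|(n_j)_j\|\le n\sqrt\omega\,S(W^*)+nB(W^*)\le n\sqrt\omega\,\kappa.$$
As $\sum_jn_j^2\ge n$, we get $n^{-1/2}\le\sqrt\omega\,\kappa$. For the last claim, choose $J_i$ at random with $\Pr(J_i=j)\ge|c_{ij}|$ and apply Jensen's inequality. ∎

**Lemma 3.** *We have*
$$n\kappa=\max_{C\in\mathcal C_1\cap\mathcal C_2}\sum_{i,j}c_{ij},\qquad n\kappa_0=\max\Big\{\sum_{i,j}c_{ij}:\ C\in\mathcal C_2,\ c_{ij}=0\text{ for }j\notin\mathcal N_i\Big\}.$$
*Each problem has a maximizer with nonnegative row sums.*

**Proof** Both sets are compact and convex. For convexity of $\mathcal C_2$, concatenate two representations with factors $\sqrt a$ and $\sqrt{1-a}$, where $0\le a\le1$. Then project the $v_j$ onto the span of the $u_i$, which has dimension at most $n$.

By definition,
$$nB(W)=\max_{C\in\mathcal C_1}\sum_{i,j}c_{ij}(1-W_{ij}),\qquad nS(W)=\max_{C'\in\mathcal C_2}\sum_{i,j}c'_{ij}W_{ij}.$$
The minimax theorem applies because the objective is affine in each argument and the maximization is over a compact convex set. It gives
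$$n\kappa=\max_{C,C'}\inf_W\Big\{\sum_{i,j}c_{ij}+\sum_{i,j}(c'_{ij}-c_{ij})W_{ij}\Big\}.$$
The infimum is finite only when $C=C'$. The argument for $\kappa_0$ is the same: the free entries of $W$ force $C'$ to vanish off the edges. Finally, changing the sign of a row preserves all constraints. ∎

Say that a sequence $b_0=0,b_1,\dots,b_K$ in a Hilbert space has *variation at most $\sigma$* if $\sum_r\|b_{k_r}-b_{k_{r-1}}\|^2\le\sigma^2$ for all increasing indices $k_0<k_1<\cdots$. Let $\tau_k$ be the largest such sum using indices at most $k$. Appending $k$ and $l$ to an optimal sequence shows that
$$0=\tau_0\le\dots\le\tau_K\le\sigma^2,\qquad\|b_l-b_k\|^2\le\tau_l-\tau_k\quad(k<l).\tag{6}$$
Averaging over independent signs gives a sufficient condition for variation at most $\sigma$:
$$\Big\|\sum_r\epsilon_r(b_{k_r}-b_{k_{r-1}})\Big\|\le\sigma\quad\text{for all increasing indices and all signs }\epsilon_r.\tag{7}$$

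**Lemma 4.** *Let $\xi_j$ be independent and centred, with $|\xi_j|\le L$. Suppose $\sigma>0$ and $\|M^\top a\|\le\sigma$ for all $a\in[-1,1]^n$. For fixed real numbers $y_i$, put*
$$\Gamma=\frac1{L\sigma}\sup_t\Big|\sum_j\xi_j\sum_iM_{ij}\mathbb I\{y_i\le t\}\Big|.$$
*Then*
$$\mathbb Ee^{u\Gamma}\le2e^{u+\pi u^2/4}\qquad\text{for all }u\ge0.\tag{8}$$

**Proof** Scale so that $L=\sigma=1$. As $t$ increases, the vector $M^\top(\mathbb I\{y_i\le t\})_i$ runs through a sequence $b_0=0,\dots,b_K$. Disjoint increments involve disjoint sets of units, so (7) holds.

Let $g$ be a standard Gaussian vector. By (6) and Sudakov–Fernique, $\mathbb E\max_k\langle g,b_k\rangle$ is at most the expected maximum of Brownian motion on $[0,1]$, which is $\sqrt{2/\pi}$. The map $g\mapsto\max_k\langle g,b_k\rangle$ is convex and 1-Lipschitz.

A centred variable in $[-1,1]$ is dominated in convex order by a random sign. A random sign is dominated by $\sqrt{\pi/2}\,g_j$, because $\mathbb E[\sqrt{\pi/2}\,g_j\mid\operatorname{sign}g_j]=\operatorname{sign}g_j$. Replacing one coordinate at a time and using Gaussian concentration,
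$$\mathbb Ee^{u\max_k\langle\xi,b_k\rangle}\le\mathbb Ee^{u\sqrt{\pi/2}\max_k\langle g,b_k\rangle}\le e^{u+\pi u^2/4}.$$
Add the same bound for $-\xi$. ∎

**Lemma 5.** *Let $X_0=0,X_1,\dots,X_K$ have variation at most $\sigma$ in $L^2$. Suppose $\mu\ge1$ and $\mathbb E(X_l-X_k)^4\le\mu\|X_l-X_k\|_{L^2}^4$ for all $k,l$. Then $\|\max_k|X_k|\|_{L^2}\le(8+\log_2\mu)\sigma$.*

**Proof** For $m\ge0$, partition $[0,\sigma^2]$ into $2^m$ dyadic intervals. Let $\pi_m(k)$ be the least index whose $\tau$-value lies in the same interval as $\tau_k$. Then $\pi_0(k)=0$. By (6), $X_{\pi_m(k)}=X_k$ almost surely for large $m$. Hence
$$X_k=\sum_{m\ge0}\big(X_{\pi_{m+1}(k)}-X_{\pi_m(k)}\big).$$
Each interval of level $m$ contributes at most one nonzero difference, since one of its halves has the same least index. So level $m$ has at most $2^m$ differences, each with second moment at most $2^{-m}\sigma^2$.

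Summing second moments, or fourth moments, bounds the $L^2$ norm of the largest absolute difference by $\sigma\min\{1,(\mu2^{-m})^{1/4}\}$. The sum over $m$ is at most
$$\sigma\big(\lceil\log_2\mu\rceil+(1-2^{-1/4})^{-1}\big)\le(8+\log_2\mu)\sigma.\qquad∎$$

## Appendix B. Interaction Model

**Proof of Theorem 2**

Put $X(t)=\mathbb E[\hat F(t)\mid Z]-F^1(t)$. This is a polynomial in $Z$ of degree at most $2\beta$. Fix thresholds $-\infty=t_0<t_1<\dots<t_K$, and set $X(t_0)=0$.

Consider a signed sum of disjoint increments of $X$. Let $I^+$ and $I^-$ be the unions of the intervals that carry each sign. The binary outcomes $\mathbb I\{Y_i\notin I^+\}$ follow a model in $\mathcal M_\beta$. The sum of the increments over $I^+$ is the conditional mean, given $Z$, of the error at 0 in that model. By Jensen's inequality its $L^2$ norm is at most $R$. The same holds for $I^-$.

Thus (7) holds with $\sigma=2R$. By hypercontractivity, Lemma 5 applies with $\mu=(9/\eta)^{2\beta}$. Let the thresholds exhaust the rationals. Right continuity and monotone convergence give
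$$\big\|\,\|X\|_\infty\big\|_{L^2}\le2R\big(8+2\beta\log_2(9/\eta)\big).$$

Given $Z$, the process $\hat F-\mathbb E[\hat F\mid Z]$ is a sum of independent centred terms. Symmetrize, order the outcomes, and apply Doob's inequality to the random signs. This bounds the $L^2$ norm of its supremum by $\frac4n(\sum_i\mathbb Ew_i^2)^{1/2}$.

The model whose outcomes are independent fair coins shows that $R^2\ge\sum_i\mathbb Ew_i^2/(4n^2)$. So the last bound is at most $8R$. Adding the two parts proves the theorem. ∎

## Appendix C. Proofs

**Proof of Theorem 3**

Write $S=S(W)$. Use the representation of Lemma 1, and put $h_i(\zeta)=\mathbb I\{y_i(\zeta)\le t\}$. For $j=J_i$, checking both values of $Z_j$ gives
$$(1+W_{ij}\lambda_jx_j)h_i(Z_j)=h_i(1)+W_{ij}\lambda_jx_jh_i(1)+(W_{ij}-1)(1-Z_j)\big(h_i(1)-h_i(0)\big).$$
Hence $\hat F_W-F^1=\Delta_0+\Delta_1+\Delta_2+\Delta_3$, where $\|\Delta_3\|_\infty\le B(W)$ and
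$$\Delta_0=\frac1n\sum_i\big(h_i(1)-\mathbb Eh_i(1)\big),$$
$$\Delta_1=\frac1n\sum_j\lambda_jx_j\sum_{i:J_i=j}W_{ij}h_i(1),\qquad\Delta_2=\frac1n\sum_j\lambda_jx_j\sum_{i:J_i\ne j}W_{ij}h_i(Z_{J_i}).$$

Let $I$ be an independent, uniformly random subset of $\{1,\dots,n\}$. Then $\Delta_2=4\,\mathbb E_I\Delta^I$, where
$$\Delta^I=\frac1n\sum_{j\in I}\lambda_jx_j\sum_{i:J_i\notin I}W_{ij}h_i(Z_{J_i}).$$
Given the triples, $\Delta_1$ has the form in Lemma 4. So does $\Delta^I$, given the triples, $I$ and $(Z_j)_{j\notin I}$. By (5) we may take $\sigma=S$ in both cases. If $S=0$ these terms vanish.

At a fixed $t$, therefore, $\Delta_1$ and $\Delta^I$ are centred with $L^2$ norm at most $S$. The term $\Delta_0$ is centred with $L^2$ norm at most $1/(2\sqrt n)$. This proves the two pointwise bounds.

By Lemma 4, $\|\Delta_1\|_\infty/(LS)$ satisfies (8). By Jensen's inequality, so does $\|\Delta_2\|_\infty/(4LS)$. Symmetrization, followed by Lemma 4 with random signs and $M_{ij}=\mathbb I\{i=j\}/n$, gives (8) for $\|\Delta_0\|_\infty/(2n^{-1/2})$.

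Property (8) is preserved by convex combinations. So it holds for
$$\Gamma=\frac{\|\Delta_0\|_\infty+\|\Delta_1\|_\infty+\|\Delta_2\|_\infty}{5LS+2n^{-1/2}}.$$
Markov's inequality with $u=2r/\pi$ gives $\Pr(\Gamma>1+r)\le2e^{-r^2/\pi}$. This is (4). ∎

**Proof of Theorem 1(a)**

Theorem 3 and Lemma 2 bound the pointwise error by $5\kappa+\frac12\sqrt\omega\,\kappa\le6\sqrt\omega\,\kappa$. The uniform bound follows from Theorem 2 with $\beta=1$, since $\eta\le1/2$. ∎

**Proof of Theorem 1(b)**

*Step 0: small $\kappa$.* Suppose $\kappa<2^{11}\omega^2/\sqrt n$. Put $\epsilon=1/(8\sqrt n)$, so that $\epsilon>2^{-14}\kappa/\omega^2$. Let the outcomes be i.i.d., independent of $Z$, with $\Pr(Y_i=0)=1/2\pm\epsilon$.

The Kullback–Leibler divergence between the two models is at most $4n\epsilon^2/(1/4-\epsilon^2)\le4/15$. By Pinsker's inequality their total variation distance is below $1/2$. So under one of them, $T$ errs by at least $\epsilon$ with probability at least $1/4$.

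From now on assume $\kappa\ge2^{11}\omega^2/\sqrt n$.

*Step 1: the spillovers.* Take a maximizer $c_{ij}=\lambda_j\langle u_i,v_j\rangle$ for $\kappa$ in Lemma 3, with row sums $r_i\ge0$. Then $\sum_ir_i=n\kappa$. Define
$$v(z)=\sum_j\frac{z_j-p_j}{\sqrt{p_jq_j}}\,v_j,\qquad s_i(z)=\sum_{j\in\mathcal N_i}c_{ij}\frac{z_j-p_j}{q_j}=\langle u_i,v(z)\rangle.\tag{9}$$
We have
$$s_i(\mathbf 1)=r_i,\qquad|s_i(z)|\le\omega,\qquad\mathbb Ev(Z)=0,\qquad\mathbb E\|v(Z)\|^2\le1.$$

*Step 2: two priors.* In the Hilbert space $\bigoplus_{k\ge0}(\mathbb R^n)^{\otimes(2k+1)}$ put
$$U_i=\frac12\bigoplus_{k\ge0}2^{-(k+1)/2}u_i^{\otimes(2k+1)},$$
so that $\|U_i\|\le1/2$. Let $g$ be a standard Gaussian vector on the span of the $U_i$, independent of $Z$. Put $G_i=\langle U_i,g\rangle$ and $\theta=1/(64\omega^2)$.

Given $g$ and a sign $\varsigma$, let the outcomes be binary and conditionally independent, with
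$$\Pr(Y_i=0\mid Z=z)=\frac12+\frac14\big(\sin G_i+\varsigma\,\theta s_i(z)\cos G_i\big).\tag{10}$$
This probability lies in $[1/8,7/8]$ and is affine in $(z_j)_{j\in\mathcal N_i}$. So every pair $(g,\varsigma)$ gives a model in $\mathcal M$. Let $P_\varsigma$ be the law of $(Z,Y)$ after averaging over $g$.

*Step 3: the two laws are close.* Fix $z$ and put $y=\theta\|v(z)\|$. If $y\le1/2$, define
$$V=2\bigoplus_{k\ge0}2^{(k+1)/2}\frac{(-1)^k}{2k+1}\big(\theta v(z)\big)^{\otimes(2k+1)}.$$
Then
$$\langle U_i,V\rangle=\arctan(\theta s_i(z)),\qquad\|V\|^2\le\frac{8y^2}{1-2y^4}\le16y^2.$$
Let $V'$ be the projection of $V$ onto the span of the $U_i$. By (3), the probability (10) equals
$$\frac12+\frac14\sqrt{1+\theta^2s_i(z)^2}\,\sin\langle U_i,g+\varsigma V'\rangle.$$
Given $Z=z$, the two laws of $Y$ are therefore the images of $N(V',I)$ and $N(-V',I)$ under the same Markov kernel. Their total variation distance is at most $\|V'\|\le4y$. The bound $4y$ is trivial when $y>1/2$. Averaging over $Z$,
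$$\mathrm{TV}(P_+,P_-)\le4\theta\,\mathbb E\|v(Z)\|\le\frac1{16\omega^2}.\tag{11}$$

*Step 4: the targets differ.* Let $\varsigma$ be uniform and independent of $(g,Z)$. Put
$$\bar I=\frac1n\sum_i\mathbb I\{Y_i=0\},\qquad e=\bar I-\mathbb E[\bar I\mid Z,g,\varsigma].$$
Then $\mathbb E|e|\le1/(2\sqrt n)$. By (10),
$$F^1(0)-\bar I=\frac{\theta\kappa}4\,\varsigma X-e,\qquad X=\frac1{n\kappa}\sum_i\big(r_i-s_i(Z)\big)\cos G_i.$$
Since $\mathbb E\cos G_i=\exp(-\|U_i\|^2/2)\ge7/8$, we have $\mathbb EX\ge7/8$. Also $|\mathbb E[X\mid g]|\le1$. By Lemma 2 and $\lambda_j^{-2}\le\omega$,
$$\operatorname{Var}(X\mid g)=\frac1{n^2\kappa^2}\sum_j\lambda_j^{-2}\Big(\sum_ic_{ij}\cos G_i\Big)^2\le\omega^2.$$
Thus $\mathbb EX^2\le2\omega^2$.

Let $\phi$ be truncation to $[-\omega^2,\omega^2]$. It is odd and 1-Lipschitz, and $\phi(a)\ge a-a^2/(4\omega^2)$ for all real $a$. Hence
$$\mathbb E\phi(X)\ge3/8.\tag{12}$$

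*Step 5: conclusion.* Put
$$T'=\frac{4(T-\bar I)}{\theta\kappa},\qquad\mathcal E=\frac{4|T-F^1(0)|}{\theta\kappa}.$$
The statistic $T'$ is computed from the data, so (11) gives $\mathbb E[\varsigma\phi(T')]\le\omega^2\,\mathrm{TV}(P_+,P_-)\le1/16$. On the other hand, Step 4 gives
$$\varsigma\phi(T')\ge\phi(X)-\min\{2\omega^2,\mathcal E\}-\frac{4|e|}{\theta\kappa}.$$
Our assumption on $\kappa$ gives $4\mathbb E|e|/(\theta\kappa)\le1/16$. With (12) we obtain
$$\frac14\le\mathbb E\min\{2\omega^2,\mathcal E\}\le\frac1{20}+2\omega^2\Pr\Big(\mathcal E\ge\frac1{20}\Big).$$
So $|T-F^1(0)|\ge\kappa/(5120\,\omega^2)$ with probability at least $1/(10\omega^2)$ on average over $(g,\varsigma)$. The same bound then holds for some fixed $(g,\varsigma)$. ∎

**Proof of Theorem 1(c)**

Unbiasedness follows from Theorem 3. The upper bounds follow as in (a), using $\kappa\le\kappa_0$.

For the lower bound, take a maximizer for $\kappa_0$ in Lemma 3, with row sums $r_i\ge0$. Define $s_i$ and $v$ by (9). Let $T$ be unbiased. Let $\Psi_z(f)$ be its mean given $Z=z$ when the outcomes are independent and binary with $\Pr(Y_i=0)=f_i$. This is a polynomial in $f$.

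Fix $f\in(0,1)^n$ and a unit $i$. For small $|\epsilon|$, replacing $f_i$ by $f_i+\epsilon s_i(z)$ gives a model in $\mathcal M$ and changes the target by $\epsilon r_i/n$. Differentiating the unbiasedness identity at $\epsilon=0$ gives
$$\mathbb E\big[s_i(Z)\,\partial_i\Psi_Z(f)\big]=r_i/n.$$
By continuity this holds for all $f\in[0,1]^n$.

Now let $g$ be standard Gaussian in $\mathbb R^n$, independent of $Z$, and set $f_i(g)=(1+\sin\langle u_i,g\rangle)/2$. Gaussian integration by parts gives
$$\mathbb E\big[\langle v(Z),g\rangle T\big]=\mathbb E\big\langle v(Z),\nabla_g\Psi_Z(f(g))\big\rangle=\frac1{2n}\sum_ir_i\,\mathbb E\cos\langle u_i,g\rangle\ge\frac{\exp(-1/2)}2\,\kappa_0>0.3\,\kappa_0.$$
The target $F^1(0)$ depends only on $g$, and $\mathbb Ev(Z)=0$. So we may replace $T$ by $T-F^1(0)$ on the left. Since $\mathbb E\langle v(Z),g\rangle^2\le1$, Cauchy–Schwarz gives $\mathbb E\operatorname{Var}(T\mid g)>(0.3\,\kappa_0)^2$. Some value of $g$ gives the required model. ∎

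**Proof of Proposition 1**

(a) The upper bound comes from $W=0$ and $W=A$, since $S(A)=\lambda d/\sqrt n$.

For the lower bound, put $b_i=\max_{j\in\mathcal N_i}|W_{ij}-1|$ and $B=B(W)$. Taking $u_i=e_i$ and using Jensen's inequality,
$$S(W)^2\ge\frac{\lambda^2d}{n^2}\sum_i(1-b_i)_+^2\ge\frac{\lambda^2d}n(1-B)_+^2.$$
Finally, $B+(1-B)_+a\ge\min\{1,a\}$ for every $a\ge0$.

(b) Give all units in a clique the same basis vector, with different vectors for different cliques. For $j$ in a clique $K$,
$$\Big\|\sum_iW_{ij}u_i\Big\|\ge\Big(\sum_{i\in K}(1-b_i)\Big)_+.$$
Jensen's inequality gives $S(W)\ge(1-B)_+\lambda d/\sqrt n$. Conclude as in (a).

(c) Let $W$ be block diagonal with blocks $H$. Then $B(W)=0$ and
$$S(W)\le\lambda\|W\|_{\mathrm{op}}/\sqrt n=\lambda\sqrt{r/n}\le\lambda\sqrt{2d/n}.$$

Set $Y_i=0$ on half of the blocks and $Y_i=1$ on the rest. Let $K_1$ and $K_2$ be the numbers of treated units in the two halves. They are independent $\text{Binomial}(n/2,p)$ variables. Self-normalized RUMI replaces $p$ in (1) by the treated fraction. The errors of the two estimators at $t=0$ are
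$$\frac d{np}\Big(K_1-\frac{np}2\Big)\qquad\text{and}\qquad\frac d2\cdot\frac{K_1-K_2}{K_1+K_2}.$$
The central limit theorem and Slutsky's lemma finish the proof. ∎

## Appendix D. Computing Risk Metrics

For a distribution $F$ on $[0,1]$,
$$\mathrm{CVaR}_\alpha(F)=\frac1\alpha\int_0^1(\alpha-F(t))_+\,dt,\qquad Q_\alpha(F)=\inf\big(\{t\in[0,1]:F(t)\ge\alpha\}\cup\{1\}\big).$$
Both formulas can be applied to $\hat F_{W^*}$, although it need not be monotone.

**Proof of Corollary 2**

Put $\epsilon=\|\hat F_{W^*}-F^1\|_\infty$. The plug-in error for CVaR is at most $\epsilon/\alpha$. Under the density condition, the plug-in error for the quantile is at most $4\epsilon$. Theorem 1(a) gives the upper bounds.

For the lower bounds, start from any binary model of the kind in Theorem 1(b), and put $f=F^1(0)\in[1/8,7/8]$. Applying independent random transformations to the outcomes preserves Assumptions 1 and 2.

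For CVaR, keep each $Y_i$ with probability $\alpha$ and otherwise replace it by 1. The new target distribution has $\mathrm{CVaR}_\alpha=1-f$.

For the quantile, replace $Y_i$ by $(Y_i+\xi_i)/2$, with the $\xi_i$ independent and uniform on $[0,1]$. The new target has density at least $1/4$. Its $\alpha$-quantile is $\alpha/(2f)$ if $f\ge\alpha$, and $1-(1-\alpha)/(2(1-f))$ otherwise. This function of $f$ is continuous and decreasing, with slope at least $\min(\alpha,1-\alpha)/2$ in absolute value. So it has a Lipschitz inverse.

In both cases an estimator of the risk metric yields an estimator of $f$, with error larger by at most a factor depending on $\alpha$. Theorem 1(b) gives the lower bounds. ∎
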